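# DESIGN INVARIANCE IN REGRESSION WITH CONTINUOUS DISTRIBUTION-BASED DEVIATION MEASURES

Claude

*Autonomous unpublished manuscript*

### Abstract

Generalized linear regression replaces the standard deviation of the residual by another deviation measure. We determine when the resulting coefficients are independent of the design. The measures considered are convex, distribution-based and continuous under bounded convergence; neither differentiability nor an expectation form is assumed. Up to an increasing transformation, exactly two families of such measures make the slope between two groups independent of the group proportions. They are $\min_c E\rho(Z-c)$ and $E\rho(Z-Z')$, where $Z'$ is an independent copy of $Z$. For every other measure in the class and every interval of proportions, there are two response distributions whose slope changes sign within that interval. Only the first family tracks a conditional statistic, and only there is the lack of fit of a straight line a property of the conditional distributions. Among the coherent deviation measures in the class, two-group invariance leaves only multiples of CVaR deviation and of Gini's mean difference, and tracking leaves only the former.

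**Keywords:** *deviation measures, generalized linear regression, design invariance, M-estimation, conditional value-at-risk, Gini's mean difference, convex analysis.*

# 1 Introduction

The simplest regression compares two groups. A factor $X$ takes the values 0 and 1, and a response $Y$ has distribution $\mu$ in the first group and $\nu$ in the second. Least squares gives as the slope the difference of the two means. The proportion $\lambda=P(X=1)$ does not enter. This is what allows the slope to be read as a statement about $\mu$ and $\nu$, since $\lambda$ may reflect nothing more than how the data were collected.

Rockafellar, Uryasev and Zabarankin [22] proposed to choose the slope $c$ by minimizing $\mathcal D(Y-cX)$ for a general deviation measure $\mathcal D$. They proved existence of the coefficients and characterized them by subgradients. They also asked how far the generalization can be taken, how a deviation measure should be selected, and how the adequacy of a fitted model could be tested. Behind these questions is a more basic one. For which $\mathcal D$ do the coefficients describe the conditional distributions of the response, independently of the *design*, meaning the distribution of the factors?

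Later work has supplied sufficient conditions. The theory of error measures and risk quadrangles [23], [21], [11] attaches statistics to deviation measures, with the aim of having regression *track* the conditional statistic. Tracking is known to hold for error measures that are expectations, and for general measures when the errors are additive and independent of the factors [19]. Superquantile regression [20] is a prominent method built on a criterion that is not an expectation.

In the opposite direction, the theory of elicitability determines which statistics can minimize an expected loss [24], [10], [1], [25]. The consequences for regression are drawn in [7], and CVaR is characterized among minimized expected losses in [8]. These results constrain the statistic, or take an expected loss as given. They do not classify the criteria, and the interest of [22] lies largely in criteria that have no expectation form.

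We give that classification for all convex, distribution-based deviations that are continuous under bounded convergence. The class includes every finite distribution-based measure in the regression theory of [22]. The only requirement we place on the regression is that a small change in $\lambda$ never turn a negative slope into a positive one. Theorem 1 shows that $\mathcal D$ must then be an increasing function of

$$\min_c E\rho(Z-c)\qquad\text{or of}\qquad E\rho(Z-Z').$$

The first family is that of M-estimation [13], which includes quantile regression [15]. The second includes the methods of Hodges and Lehmann [12] and of Jaeckel [14] with Wilcoxon scores. Thus two classical families, neither of them assumed, exhaust the possibilities.

Theorem 2 shows that with three groups only the first family remains. For particular rank methods, intransitivity and dependence on group sizes have been noticed before [16], [3]. We find that one or the other occurs for every criterion in our class outside M-estimation. Theorem 3 specializes to the axioms of [22], where the coherent measures reduce to CVaR deviation and Gini's mean difference.

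The proof is geometric. A subgradient attaches to each distribution a hyperplane through it in the simplex of distributions. The absence of sign changes makes incidence symmetric: if one distribution lies on the hyperplane of another, then the reverse holds too. The hyperplanes must then either be disjoint or come from a skew-symmetric matrix. Both structures are familiar in utility theory, as betweenness [6] and skew-symmetric bilinear utility [9]. A different dichotomy involving betweenness appears in [4], and a skew-symmetric representation for maps defined on a whole Euclidean space appears in [2]. We prove the version needed here from the beginning.

# 2 Convex Deviations and Their Scores

We work with bounded random variables (r.v.'s) on an atomless probability space. An r.v. is *simple* if it takes finitely many values. We say that $Z_k\to Z$ *boundedly* if the sequence is uniformly bounded and converges in probability.

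**Definition 1** (convex deviations). *A convex deviation is a functional $\mathcal D:\mathcal L^\infty\to[0,\infty)$ such that*

- (A1) $\mathcal D(Z+C)=\mathcal D(Z)$ for constants $C$,
- (A2) $\mathcal D$ is convex,
- (A3) $\mathcal D(Z)=0$ if and only if $Z$ is constant,
- (A4) $\mathcal D(Z)$ depends only on the distribution of $Z$,
- (A5) $\mathcal D(Z_k)\to\mathcal D(Z)$ whenever $Z_k\to Z$ boundedly.

*Two convex deviations are equivalent if one is a strictly increasing function of the other.*

The measures of [22] are also positively homogeneous, and they are called *coherent* when $\mathcal D(Z)\le EZ-\inf Z$. We impose these conditions only in Theorem 3. Axiom A5 holds for any convex functional that is finite and lower semicontinuous on some $\mathcal L^r$ with $r<\infty$, since such a functional is continuous there. It excludes the range-based measures; see Example 3.

For a finite field $\mathcal G$ of events, $E[Z|\mathcal G]$ is distributed as a bounded limit of averages of conditionally independent copies of $Z$. Hence

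$$\mathcal D(E[Z|\mathcal G])\le \mathcal D(Z).\tag{1}$$

Let $Z$ be simple, with values $y_1<\dots<y_n$ and masses $m_1,\dots,m_n$. Write $f_m(y)=\mathcal D(Z)$, and regard $f_m$ as a convex function on all of $\mathbb R^n$. By (1), an r.v. of the form $\psi(Z)$ is a subgradient of $\mathcal D$ at $Z$ if and only if $(m_i\psi(y_i))_{i}\in\partial f_m(y)$.

**Definition 2** (scores). *A score at a nonconstant simple r.v. $Z$, or at its distribution, is a function $\psi$ on the values of $Z$ such that a positive multiple of $\psi(Z)$ belongs to $\partial\mathcal D(Z)$.*

**Proposition 1** (properties of subgradients).

(a) *Every subgradient at any $Z\in\mathcal L^\infty$ is an integrable r.v., comonotone with $Z$. If the distribution of $Z$ has no atoms, it is a function of $Z$.*

(b) *Every score is nondecreasing and nonzero, and satisfies $E\psi(Z)=0$.*

(c) *Let $Z$ be simple and nonconstant, let $Z_k\to Z$ boundedly, and let $\xi_k\in\partial\mathcal D(Z_k)$. Then the sequence $E[\xi_k|Z]$ is bounded and its limit points belong to $\partial\mathcal D(Z)$. Moreover $E[|\xi_k|1_{A_k}]\to0$ whenever $P(A_k)\to0$.*

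**Proof.** A subgradient $\ell\in(\mathcal L^\infty)^*$ satisfies $|\ell(1_A)|\le\max_\pm\mathcal D(Z\pm1_A)-\mathcal D(Z)$. By A5 it therefore has a density $\xi$. By A4, $E[\xi\tilde Z]\le E[\xi Z]$ for every $\tilde Z$ distributed like $Z$. This is the case of equality in the Hardy–Littlewood rearrangement inequality, which gives (a). Part (b) follows from (a), A3 and A1.

For (c), let $V$ be a function of $Z$. Then

$$E\big[E[\xi_k|Z]\,V\big]\le\mathcal D(Z_k+V)-\mathcal D(Z_k)\to\mathcal D(Z+V)-\mathcal D(Z),$$

which with (1) proves the first assertion. The second follows from $E[|\xi_k|1_{A_k}]\le\mathcal D(Z_k+1_{A_k}\operatorname{sgn}\xi_k)-\mathcal D(Z_k)\to0$. $\square$

We use part (c) mainly in two ways.

- (L1) Suppose that the atoms, masses and scores of a sequence of distributions converge, and that the limit distribution is nondegenerate. Drop the atoms whose masses vanish, and average the limiting score values over atoms that coalesce. The result, if nonzero, is a score.
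- (L2) Suppose that a nondegenerate distribution with finite support $F$ is perturbed by adding atoms in a bounded set, with total mass tending to zero. The restrictions of the new scores to $F$, after positive rescaling, are bounded and accumulate only at scores of the original distribution.

**Proposition 2** (scores determine the deviation). *Equivalent convex deviations have the same scores. Conversely, two convex deviations that have a common score at every nonconstant simple r.v. are equivalent.*

**Proof.** Scores correspond to the nonzero normals of the level set $\{f_m\le f_m(y)\}$ at $y$ [17, Corollary 23.7.1]. This gives the first assertion.

For the converse, call the deviations $\mathcal D$ and $\tilde{\mathcal D}$, and let $Z_0,Z_1$ be simple with $\mathcal D(Z_0)=\mathcal D(Z_1)>0$. We may take them to be comonotone, so that $Z_t=(1-t)Z_0+tZ_1$ is nonconstant for $0\le t\le1$. Along the ray through a nonconstant r.v., both deviations increase strictly and continuously from 0 to $\infty$. Define $\gamma(t)=r(t)Z_t$ by $\mathcal D(\gamma(t))=\mathcal D(Z_0)$. This path is Lipschitz, because $1/r(t)$ is the gauge of a convex level set evaluated at $Z_t$.

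For almost every $t$, the derivative of a convex function along $\gamma$ equals $E[\xi\gamma'(t)]$ for each of its subgradients $\xi$ at $\gamma(t)$. A common score thus shows that $\tilde{\mathcal D}$ is constant along $\gamma$. So $\tilde{\mathcal D}$ is a continuous, strictly increasing function of $\mathcal D$ on simple r.v.'s. By A5 the same holds on $\mathcal L^\infty$. $\square$

# 3 Regression Model

Let the factor $X$ take finitely many values, each with positive probability, and let the response $Y$ be bounded. A *regression function* is a minimizer $g$ of $\mathcal D(Y-g(X))$. Constants may be added to $g$ freely, and the rule used to fix the intercept will play no role. By (1) the objective is coercive modulo constants, so regression functions exist. Equivalent deviations have the same ones.

**Definition 3** (slopes and reversals). *Let $X\in\{0,1\}$ with $P(X=1)=\lambda\in(0,1)$. Let $Y$ have conditional distributions $\mu$ given $X=0$ and $\nu$ given $X=1$. The slopes from $\mu$ to $\nu$ are the elements of the compact interval*

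$$\mathcal C_\lambda(\mu,\nu)=\operatorname*{argmin}_c\ \mathcal D(Y-cX).$$

*We say that $\mathcal D$ has a reversal in an open interval $I\subset(0,1)$ if there are $\mu,\nu$ and $\lambda,\lambda'\in I$ with*

$$\mathcal C_\lambda(\mu,\nu)\subset(-\infty,0),\qquad \mathcal C_{\lambda'}(\mu,\nu)\subset(0,\infty).$$

Since the definition concerns all minimizers, no rule for breaking ties can remove a reversal.

**Example 1** (a reversal for semideviation). *Let $\mathcal D(Z)=(E(EZ-Z)_+^2)^{1/2}$. Let $\mu$ be the point mass at 0, and let $\nu$ put equal masses at $-1$ and $7$. The unique slope is $(3\lambda-1)/(1+\lambda)$, which changes sign at $\lambda=1/3$.*

**Detail.** With $u=3-c\in(0,4)$, the squared semideviation is $(1-\lambda)\lambda^2u^2+\frac\lambda2(4-(1-\lambda)u)^2$. It has a strict minimum at $u=4/(1+\lambda)$, which is global by convexity. $\square$

**Definition 4** (two types of deviation). *A penalty is a convex function $\rho:\mathbb R\to[0,\infty)$ that vanishes exactly at 0. With $Z'$ an independent copy of $Z$, put*

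$$\mathcal M_\rho(Z)=\min_c E\rho(Z-c),\qquad \mathcal P_\rho(Z)=E\rho(Z-Z'),\tag{2}$$

*where $\rho$ is taken to be even in the second formula. A convex deviation is of M-type if it is equivalent to some $\mathcal M_\rho$, and of pairwise type if it is equivalent to some $\mathcal P_\rho$.*

Both functionals in (2) satisfy A1–A5. Standard deviation is of both types.

**Proposition 3** (invariance in the two types). *For a deviation of M-type, the set of regression functions depends only on the conditional distributions of $Y$. For a deviation of pairwise type, $\mathcal C_\lambda(\mu,\nu)$ is independent of $\lambda$.*

**Proof.** Let $w_x=P(X=x)$, and let the $Y_x$ be independent r.v.'s having the conditional distributions. For $\mathcal M_\rho$, the regression functions are, up to a constant, those for which each $g(x)$ minimizes $E\rho(Y_x-c)$. For $\mathcal P_\rho$, the objective is a constant plus

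$$\sum_{x\ne x'}w_xw_{x'}\,E\rho\big(Y_x-Y_{x'}-g(x)+g(x')\big).\tag{3}$$

With two groups this is $2\lambda(1-\lambda)E\rho(Y_1-Y_0-c)$. $\square$

# 4 Geometry of Scores

We turn to the converse. From here through Proposition 9 we assume that

*$\mathcal D$ is a convex deviation with no reversal in some nonempty open interval $I\subset(0,1)$.*

For $F=\{y_1<\dots<y_n\}$ with $n\ge2$, identify the distributions having support $F$ with the open simplex $\Delta\subset\mathbb R^n$. Topological notions in $\Delta$ are relative. Put $v=(-1,0,\dots,0,1)$, and call a score *normalized* if $\langle\psi,v\rangle=1$. By Proposition 1(b), every score can be normalized, and its entries then lie in $[-1,1]$. The phrase "almost every $F$" refers to Lebesgue measure on $\mathbb R^n$, for each $n$.

**Definition 5** (good supports). *The set $F$ is good if each $m\in\Delta$ has exactly one normalized score $\psi_m$, the map $m\mapsto\psi_m$ is continuous, and*

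$$\langle\psi_a,b\rangle=0\iff\langle\psi_b,a\rangle=0\qquad(a,b\in\Delta).\tag{4}$$

**Proposition 4** (symmetry of incidence). *Almost every $F$ is good.*

**Proof.** Fix $\lambda<\lambda'$ in $I$. Call an open ball $B\subset\Delta$ *small* if any $m,m'\in B$ can be written as

$$m=(1-\lambda)\mu+\lambda\nu,\qquad m'=(1-\lambda')\mu+\lambda'\nu,\qquad\mu,\nu\in\Delta.$$

Every point of $\Delta$ lies in a small ball, and the notion does not involve the locations $y_i$.

*Step 1: a sign inequality.* Suppose that $m,m'$ lie in a small ball and have unique normalized scores $\psi,\psi'$. We claim that

$$\langle\psi,m'\rangle\,\langle\psi',m\rangle\le0.\tag{5}$$

Since $\langle\psi,m\rangle=\langle\psi',m'\rangle=0$, failure of (5) would give $\langle\psi,\nu\rangle$ and $\langle\psi',\nu\rangle$ strictly opposite signs.

Take $(X,Y)$ as in Definition 3 with proportion $\lambda$. To remove ties between the groups, put $Y_\eta=Y+\eta U$, where $U$ is independent and uniform on $[0,1]$ and $\eta$ is smaller than the gaps in $F$. The subgradients of $c\mapsto\mathcal D(Y_\eta-cX)$ at 0 are the numbers $-E[\xi X]$ with $\xi\in\partial\mathcal D(Y_\eta)$. Each such $\xi$ is a function of $Y_\eta$, and $E[X|Y_\eta]=E[X|Y]$. Hence

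$$E[\xi X]=E\big[E[\xi|Y]\,X\big].$$

By Proposition 1(c), for small $\eta$ all these numbers have the strict sign of $E[\psi(Y)X]=\lambda\langle\psi,\nu\rangle$. All slopes then have that sign. In the same way, at proportion $\lambda'$ all slopes have the sign of $\langle\psi',\nu\rangle$. This is a reversal, so (5) holds.

*Step 2: consequences of the inequality.* Let $B$ be a small ball. Let $\Gamma$ be a set of pairs $(m,\psi)$ with $m\in B$, $\langle\psi,m\rangle=0$ and $\langle\psi,v\rangle=1$. Suppose that $\Gamma$ contains a pair for every $m\in B$, and that any two of its pairs satisfy (5). We claim that any two pairs $(a,\psi_a),(b,\psi_b)\in\Gamma$ satisfy (4).

Suppose instead that $\langle\psi_a,b\rangle=0$ and $\langle\psi_b,a\rangle=\gamma\ne0$. After changing the signs of $v$ and of all the $\psi$'s if necessary, we have $\gamma>0$. For small $t>0$ and small $\varepsilon\in(0,\gamma/2)$, the points

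$$z=\tfrac12(a+b)-\varepsilon v,\qquad z'=(1+t)b-tz-\tfrac12t\varepsilon v$$

belong to $B$. Choose pairs $(z,\psi_z)$ and $(z',\psi_{z'})$ in $\Gamma$. Three applications of (5) give

$$
\begin{aligned}
\langle\psi_b,z\rangle=\gamma/2-\varepsilon>0&\ \Longrightarrow\ \langle\psi_z,b\rangle\le0,\\
\langle\psi_z,z'\rangle=(1+t)\langle\psi_z,b\rangle-t\varepsilon/2<0&\ \Longrightarrow\ \langle\psi_{z'},z\rangle\ge0,\\
\langle\psi_a,z'\rangle=t\varepsilon/2>0&\ \Longrightarrow\ \langle\psi_{z'},a\rangle\le0.
\end{aligned}
$$

But $z'=(2+t)z-(1+t)a+(2+\frac32t)\varepsilon v$. Thus $\langle\psi_{z'},z'\rangle>0$, a contradiction.

It follows that $\Gamma$ is single-valued. Indeed, if $(a,\psi),(a,\tilde\psi)\in\Gamma$, two applications of (4) show that $\psi$ and $\tilde\psi$ have the same zeros in $B$. They are therefore proportional, and equal by the normalization.

*Step 3: a continuous selection.* The function $f_m(y)$ is jointly continuous by A5. For each $m$ it is differentiable at almost every $y$. By Fubini's theorem there is a set $\mathcal Y$ of full measure such that, for $y\in\mathcal Y$, differentiability holds for all $m$ in a dense set $G\subset\Delta$.

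Fix $y\in\mathcal Y$. Over a small ball $B$, let $\Gamma$ be the closure of the graph of the normalized scores on $G$. It consists of scores by L1, and it satisfies the hypotheses of Step 2 by Step 1. Being closed, bounded and single-valued, it is the graph of a continuous map. These maps agree on overlaps. We obtain a continuous selection $\psi_m$ on $\Delta$ satisfying (4) and (5) within each small ball.

*Step 4: uniqueness.* Fix $m$ in a small ball $B$. The set $\partial f_m(y)$ is the convex hull of the limits of gradients $\nabla f_m(y^k)$, where $y^k\to y$ may be restricted to any set of full measure [5, Theorem 2.5.1]. Take such a sequence in $\mathcal Y$, with selections $\psi^k$, and let $\tilde\psi=\lim\psi^k_m$. For $b\in G\cap B$ we have $\psi^k_b\to\psi_b$, by L1 and uniqueness at $b$. So $(m,\tilde\psi)$ satisfies (5) together with every pair in $\Gamma$. Step 2, applied to $\Gamma\cup\{(m,\tilde\psi)\}$, gives $\tilde\psi=\psi_m$.

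*Step 5: distant pairs.* Suppose that $\langle\psi_a,b\rangle=0$. The set of $x\in[a,b]$ with $\langle\psi_x,b-a\rangle=0$ contains $a$ and is closed. It is also open in $[a,b]$, by (4) in small balls. Hence it contains $b$, which means that $\langle\psi_b,a\rangle=0$. $\square$

For a good set $F$, write $H(a)=\{b\in\Delta:\langle\psi_a,b\rangle=0\}$. Every nonempty relatively open subset of $H(a)$ spans the kernel of $\psi_a$.

**Definition 6** (flat and skew supports). *A good set $F$ is flat if $\psi_b=\psi_a$ whenever $b\in H(a)$. It is skew if there is a skew-symmetric matrix $K$ such that $Km$ is a positive multiple of $\psi_m$ for every $m\in\Delta$.*

The matrix $K$ has even rank, at least 2. It is unique up to a positive factor, since a linear map that is pointwise proportional to a map of rank at least 2 is a multiple of it. A skew set whose matrix has rank 2 is flat. Otherwise there would be $b\in H(a)$ such that $\psi_a,\psi_b$ span the range of $K$. Both vanish at $a$, so $Ka$ would be zero.

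**Proposition 5** (the dichotomy). *Every good set is flat or skew.*

**Proof.** Suppose that $F$ is not flat. Choose $z$ and $b\in H(z)$ with $\psi_b\ne\psi_z$, and then $c\in H(z)$ with $\langle\psi_b,c\rangle\ne0$. Since $\psi_b$ vanishes at $z$ and $b$, the three points span an affine plane $\Pi$.

*Step 1: poles.* A *pole* of a plane is a point $x\in\Delta$ of the plane such that $\psi_x$ vanishes on the whole plane. Thus $z$ is a pole of $\Pi$. If $\Pi$ had a second pole $z'$, then by (4) every point of $\Pi\cap\Delta$ off the line $zz'$ would be a pole. By continuity $b$ would be one too, which is false.

On a small circle about $z$ in $\Pi$, the restriction of $\psi_x$ to the directions of $\Pi$ is therefore nonzero. By (4) it annihilates $x-z$, so its winding number is 1. The winding number is unchanged under small perturbations of the plane. Hence every plane near $\Pi$ in the affine hull of $\Delta$ has a pole.

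*Step 2: local linearity.* Choose affinely independent $a_1,a_2,a_3\in\Pi\cap\Delta$, no two of them collinear with $z$. The numbers $B_{ij}=\langle\psi_{a_i},a_j\rangle$ are then nonzero for $i\ne j$. Let $a_1,a_2$ vary in neighborhoods $U_1,U_2\subset\Delta$, so small that this remains true and that the plane of the three points has a pole $x$. By (4), $\langle\psi_{a_i},x\rangle=0$ for $i=1,2,3$. So the matrix $(B_{ij})$, whose diagonal is zero, is singular:

$$B_{12}B_{23}B_{31}+B_{21}B_{32}B_{13}=0.$$

In terms of $\hat\psi_a=\big(\langle\psi_{a_3},a\rangle/\langle\psi_a,a_3\rangle\big)\psi_a$, this says that

$$\langle\hat\psi_{a_1},a_2\rangle=-\langle\hat\psi_{a_2},a_1\rangle\qquad(a_1\in U_1,\ a_2\in U_2).$$

Letting $a_2$ run through a basis of $\mathbb R^n$ contained in $U_2$, we find that $\hat\psi_a=Ka$ on $U_1$ for some matrix $K\ne0$. Since $\langle Ka,a\rangle=0$ on $U_1$, the matrix is skew-symmetric.

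*Step 3: propagation.* Let $W$ be the interior of $\{m\in\Delta:Km\in\mathbb R\psi_m\}$. It contains $U_1$. Suppose that $H(x)$ meets $W$. For $a\in H(x)\cap W$, relation (4) gives $\langle Ka,x\rangle=0$, hence $\langle Kx,a\rangle=0$. Therefore $Kx\in\mathbb R\psi_x$. The condition that $H(x)$ meet $W$ is open in $x$, so in fact $x\in W$. With (4) this yields

$$H(x)\subset W\ \text{ if }x\in W,\qquad H(x)\cap W=\emptyset\ \text{ if }x\notin W.\tag{6}$$

In particular $z,b\in W$.

Next, $Kx\ne0$ for $x\in W$. Otherwise, for each direction $h$ of the simplex, $tKh=K(x+th)\in\mathbb R\psi_{x+th}$ for small $t$. Letting $t\to0$ would give $Kh\in\mathbb R\psi_x$, so $K$ would have rank at most 1. Consequently $\psi_z$ and $\psi_b$ lie in the range of $K$. They cannot span it, since both vanish at $z$ and $Kz\ne0$. Thus $K$ has rank greater than 2.

*Step 4: the whole simplex.* Suppose that $W$ has a boundary point $x\in\Delta$, and let $u\in H(x)$. By (6), $H(u)$ misses $W$. If $\psi_u\ne\psi_x$, then $\psi_x$ takes both signs on $H(u)$, and so does $\psi_a$ for $a\in W$ near $x$. Then $H(a)\subset W$ meets $H(u)$, which is impossible. So $\psi_u=\psi_x$.

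Moreover $u$ is a limit of points of $H(a)$ with $a\in W$ and $a\to x$. Hence $Ku\in\mathbb R\psi_x$. The skew form $\langle Ku,u'\rangle$ therefore vanishes on the kernel of $\psi_x$, which forces $K$ to have rank at most 2. This contradiction shows that $W=\Delta$. The nonzero factor relating $Km$ to $\psi_m$ has constant sign, so either $K$ or $-K$ meets Definition 6. $\square$

**Proposition 6** (passage to subsets). *Suppose that all subsets of $F$ with at least two points are good, and let $F'$ be one of them.*

(a) *If $F$ is flat and $a\in\Delta$, then $\psi_a$ is a score at every $F$-valued $Z$ with $E\psi_a(Z)=0$ and $\psi_a(Z)\not\equiv0$.*

(b) *If $F$ is flat, so is $F'$.*

(c) *If $F$ is skew with matrix $K$, then $F'$ is skew with the corresponding principal submatrix.*

**Proof.** For (a), mix the distribution of $Z$ with a small proportion of $a$. The mixture lies in $H(a)$, so it has score $\psi_a$. Now apply L1.

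For the rest it suffices to treat $F=F'\cup\{y\}$. Let $a$ have support $F'$, and put $a^k=(1-1/k)a+\delta_y/k$. By L2, suitably rescaled scores at $a^k$ have restrictions $\psi^k$ to $F'$ that converge to $\psi_a$.

Suppose that $F$ is flat, and let $b$ have support $F'$ with $\langle\psi_a,b\rangle=0$. Choose $b^k\to b$, with support $F'$, such that $\langle\psi^k,b^k\rangle=0$. By (a), $\psi^k$ is a score at $b^k$. Hence $\psi_b=\psi_a$, proving (b).

Suppose that $F$ is skew. Then $\psi^k$ is proportional to the restriction of $(k-1)Ka+K(\cdot,y)$. If the submatrix on $F'$ were zero, $\psi_a$ would be independent of $a$. This contradicts $\langle\psi_a,a\rangle=0$ for all $a$. The columns of $K$ are nondecreasing, being limits of scores, and the diagonal is zero. It follows that $K(\max F',\min F')>0$, and that $Ka$ is positive at $\max F'$. Letting $k\to\infty$ proves (c). $\square$

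# 5 Characterization of Design Invariance

We now assemble the information from different supports. Given a property of almost every $F$, there is a countable dense set $S\subset\mathbb R$ all of whose finite subsets with at least two points have that property. Almost every realization of a sequence of independent normal variables provides one. We always choose $S$ so that these subsets are good.

**Definition 7** (universal scores). *A universal score on an open interval $J$ is a nondecreasing function $\psi:J\to\mathbb R$, taking both signs, that is a score at every simple $Z$ satisfying the following conditions: the values of $Z$ are continuity points of $\psi$, $E\psi(Z)=0$, and $\psi(Z)\not\equiv0$.*

By A1, translates of universal scores are universal.

**Proposition 7** (comparison of universal scores). *Let $\psi,\tilde\psi$ be universal scores on $J$.*

(a) *For some $\kappa>0$, either $\psi\ge\kappa\tilde\psi$ a.e. or $\psi\le\kappa\tilde\psi$ a.e.*

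(b) *If both functions are negative for $y<0$ and positive for $y>0$, they are proportional a.e.*

**Proof.** Suppose that every nontrivial linear combination of $\psi,\tilde\psi$ is negative at some common continuity point. By compactness of the unit circle, a finite set $F$ of such points serves for all combinations. After a small perturbation, $F$ is also good. The origin is interior to the convex hull of the points $(\psi(y),\tilde\psi(y))$, $y\in F$. So some distribution with support $F$ gives mean zero to both functions. It has two linearly independent scores, a contradiction.

Some nontrivial combination is therefore nonnegative a.e. Its coefficients have strictly opposite signs, since both functions are negative near the left end of $J$ and positive near the right end. This proves (a).

For (b), compare $\psi$ with $\tilde\psi(\cdot-h)$ on their common domain, for small $h>0$. On $(0,h)$ the first is positive and the second negative, so $\psi\ge\kappa_h\tilde\psi(\cdot-h)$ a.e. Testing on each side of the origin confines $\kappa_h$ to a compact subset of $(0,\infty)$. In the limit, $\psi\ge\kappa\tilde\psi$ a.e., and by symmetry $\tilde\psi\ge\kappa'\psi$ a.e. Since $\psi$ takes both signs, $\kappa\kappa'=1$ and equality holds. $\square$

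**Proposition 8** (the flat case). *If every finite subset of $S$ with at least two points is flat, then $\mathcal D$ is of M-type.*

**Proof.** *Step 1: existence.* Let $J_0\subset J$ be nonempty bounded open intervals. We construct a universal score on $J$ that takes both signs in $J_0$.

Start from a distribution on two points $s_1<s_2$ of $S\cap J_0$. Add small masses at two points of $S$, one on each side of $J$. By L2 the resulting distribution $a$, with support $F$, has $\psi_a(s_1)<0<\psi_a(s_2)$.

Let finite sets $F_j\supset F$ increase to $S\cap\operatorname{conv}F$, and choose distributions $a^j$ with support $F_j$ converging to $a$ in total variation. Their normalized scores $\psi^j$ are bounded by 1. A subsequence converges pointwise on $S\cap\operatorname{conv}F$ to a nondecreasing function $\psi$, which equals $\psi_a$ on $F$ by L2. Extend $\psi$ monotonically to $J$.

Let $Z$ be as in Definition 7. Approximate its values by points of $S$, and take $j$ large. Because $\psi(Z)$ takes both signs, a vanishing adjustment of the masses makes the mean of $\psi^j$ exactly zero. Proposition 6(a) and L1 then show that $\psi$ is a score at $Z$.

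*Step 2: a single function.* No universal score on a bounded interval $J$ can vanish on a subinterval $J_0$. Comparing it with the function from Step 1 would contradict Proposition 7(a). Each one therefore passes from negative to positive values at a single point.

By Step 1 and translation, for every $R$ there is a universal score on $(-R,R)$ for which that point is 0. By Proposition 7(b), these can be rescaled to agree a.e. They define a universal score $\psi$ on $\mathbb R$. The function $\rho(z)=\int_0^z\psi$ is a penalty.

*Step 3: identification.* Let $Z$ be simple and nonconstant, translated so that $c=0$ minimizes $E\rho(Z-c)$. For all but countably many $\eta>0$, the values of $Z\pm\eta$ are continuity points of $\psi$, and

$$E\psi(Z-\eta)\le0\le E\psi(Z+\eta).$$

Some mixture of the distributions of $Z-\eta$ and $Z+\eta$ therefore gives $\psi$ mean zero. At that mixture, $\psi$ is a score for $\mathcal D$ by universality, and for $\mathcal M_\rho$ by convexity of $\rho$.

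Let $\eta\to0$ along a sequence on which the mixing proportions converge. The averaged limit of the scores is nonzero, since it has the strict sign of $y$ at each value $y\ne0$ of $Z$. By L1 it is a common score at $Z$. Proposition 2 completes the proof. $\square$

**Proposition 9** (the skew case). *If some finite subset of $S$ is not flat, then $\mathcal D$ is of pairwise type or of M-type.*

**Proof.** *Step 1: a kernel.* Let $F_0\subset S$ fail to be flat. By Propositions 6(b) and 5, every finite $F$ with $F_0\subset F\subset S$ is skew. By Proposition 6(c) and uniqueness, the matrices can be scaled to be restrictions of one skew-symmetric function $K$ on $S\times S$. This function supplies the scores on all finite subsets of $S$. It is nondecreasing in its first argument and nonincreasing in its second. Two-point subsets show that $K(y,y')>0$ for $y>y'$.

For real $y,y'$ put

$$\bar K(y,y')=\sup\{K(s,s'):s,s'\in S,\ s<y,\ s'>y'\}.$$

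The function $t\mapsto\bar K(y+t,y'-t)$ is nondecreasing. If it is continuous at 0, then monotonicity gives $K(s,s')\to\bar K(y,y')$ as $(s,s')\to(y,y')$ in $S\times S$. This holds for almost every $(y,y')$. Also $\bar K(y,y')>0$ for $y>y'$. By L1, almost every $F$ is skew, with off-diagonal entries given by $\bar K$.

*Step 2: translations.* By A1 the last statement also holds for $\bar K(\cdot+h,\cdot+h)$, for any fixed $h$. Uniqueness of the matrix on almost every four-point set shows that the ratio of these two kernels is a.e. a constant $\chi(h)>0$. We have $\chi(h+h')=\chi(h)\chi(h')$, and $\chi$ is locally bounded by monotonicity of $\bar K$. Hence $\chi(h)=e^{\beta h}$ for some real $\beta$.

By Fubini's theorem, $e^{-\beta(y+y')/2}\bar K(y,y')$ is a.e. a function of $y-y'$. We may therefore replace the kernel by

$$K(y,y')=e^{\beta(y+y')/2}\,k(y-y').\tag{7}$$

Here $k$ is odd and positive on $(0,\infty)$. It can be taken nondecreasing, by the monotonicity of $\bar K$ along the lines on which $y+y'$ is constant.

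*Step 3: integrability.* Take $n=4$, fix $m\in\Delta$, and write $K_{ij}=K(y_i,y_j)$. For almost every $y$,

$$\nabla f_m(y)=\theta(y)A(y),\qquad A_i(y)=m_i\sum_jK_{ij}m_j,\qquad\theta(y)>0.$$

By Alexandrov's theorem [18], the gradient of a finite convex function has, at almost every point, a first-order expansion with a symmetric matrix. Since $k$ is monotone, $A$ is also differentiable almost everywhere. So is $\theta=\langle\nabla f_m,A\rangle/|A|^2$, relative to a set of full measure. Symmetry of the derivative of $\theta A$ gives

$$A_1(\partial_2A_3-\partial_3A_2)+A_2(\partial_3A_1-\partial_1A_3)+A_3(\partial_1A_2-\partial_2A_1)=0.$$

From (7), $\partial_iA_j-\partial_jA_i=\beta m_im_jK_{ji}$. Substituting and using skew-symmetry, we obtain

$$\beta\,(K_{12}K_{34}-K_{13}K_{24}+K_{14}K_{23})=0\quad\text{for almost every }y.\tag{8}$$

If $\beta\ne0$, then for almost every $F$ all principal Pfaffians of order 4 vanish. The matrix then has rank 2, so $F$ is flat. Choosing $S$ anew, we conclude from Proposition 8 that $\mathcal D$ is of M-type.

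If $\beta=0$, put $\rho(z)=\int_0^zk$. Then $Km$ is also a score for $\mathcal P_\rho$. The two deviations have common scores on almost every support, and by L1 on every support. They are equivalent by Proposition 2. $\square$

We now drop the standing assumption of Section 4.

**Theorem 1** (classification for two groups). *For a convex deviation $\mathcal D$, as in Definition 1, the following are equivalent.*

(a) *There is a nonempty open interval in which $\mathcal D$ has no reversal.*

(b) *For all distributions $\mu,\nu$ with bounded support, $\mathcal C_\lambda(\mu,\nu)$ is independent of $\lambda\in(0,1)$.*

(c) *$\mathcal D$ is of M-type or of pairwise type.*

**Proof.** Propositions 8 and 9 show that (a) implies (c). Proposition 3 shows that (c) implies (b), and (b) plainly implies (a). $\square$

By A5 and convexity, a reversal survives small perturbations of the distributions and the proportions. It can therefore be realized with finitely many values and rational probabilities. Outside the two types, there is always a finite data table in which replicating the rows of the two groups different numbers of times changes the sign of the slope.

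Three notions describe what can be asked of regression with more groups.

**Definition 8** (tracking, adequacy and cycles).

- *$\mathcal D$ tracks a statistic if there is a real functional $T$ on distributions with bounded support such that $x\mapsto T(Y\,|\,X=x)$ is a regression function for every pair $(X,Y)$.*
- *A straight line is adequate for $(X,Y)$ if some regression function is affine.*
- *A cycle is a triple $\mu_1,\mu_2,\mu_3$ such that, at $\lambda=1/2$, all slopes from $\mu_1$ to $\mu_2$, from $\mu_2$ to $\mu_3$, and from $\mu_3$ to $\mu_1$ are positive.*

**Theorem 2** (classification for three or more groups). *For a convex deviation $\mathcal D$, the following are equivalent.*

(a) *$\mathcal D$ tracks a statistic.*

(b) *For factors with values $-1,0,1$, adequacy of a straight line depends only on the three conditional distributions of $Y$.*

(c) *$\mathcal D$ has neither reversals nor cycles.*

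(d) *$\mathcal D$ is of M-type.*

**Proof.** Proposition 3 and its proof show that (d) implies (a) and (b). Under (a), $T(\nu)-T(\mu)$ is always a slope from $\mu$ to $\nu$, which gives (c).

Next we show that a deviation of pairwise type that is not of M-type has a cycle. Let $k$ be the average of the one-sided derivatives of $\rho$. By Proposition 2, the matrices $K=(k(y_i-y_j))$ supply scores. If they had rank 2 for almost every $F$, Proposition 8 would apply. So there is an $F$ on which $K$ has rank at least 4 and whose nonzero differences are continuity points of $k$.

Fix $z\in\Delta$. The skew form does not vanish on the kernel of $Kz$, so there are $b,c\in\Delta$ with

$$\langle Kz,b\rangle=\langle Kz,c\rangle=0,\qquad\langle Kb,c\rangle>0.$$

For small $\varepsilon>0$, the distribution $a=(z-\varepsilon b-\varepsilon c)/(1-2\varepsilon)$ satisfies $\langle Ka,b\rangle>0$ and $\langle Kc,a\rangle>0$. Convolve $a,b,c$ with the uniform distribution on $[0,\eta]$. For the pair $a,b$, the function $t\mapsto E\rho(Y_b-Y_a-t)$ is then differentiable. Its derivative at 0 tends to $-\langle Ka,b\rangle$ as $\eta\to0$, because coincident atoms contribute zero by the oddness of $k$. The other two pairs behave likewise, so for small $\eta$ we have a cycle. With Theorem 1, this proves that (c) implies (d).

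Finally assume (b). For a design $w$, let $\Sigma(w)$ be the set of values $g(-1)-2g(0)+g(1)$ over all regression functions. Adequacy means that $0\in\Sigma(w)$. Translating the middle distribution translates $\Sigma(w)$, so (b) makes the whole set independent of $w$.

Take conditional distributions $\mu,\nu,\mu$ and the symmetric design with middle weight $\lambda$. By A2 and A4, the even part of a regression function is again a regression function. Hence $\Sigma(w)=-2\,\mathcal C_\lambda(\mu,\nu)$, and there are no reversals.

If (d) failed, $\mathcal D$ would be of pairwise type and would have a cycle. Place its distributions at $-1,0,1$ in order, and normalize $g(0)=0$. Divide (3) by $\varepsilon$ and let $\varepsilon\to0$ in the design $(1-2\varepsilon,\varepsilon,\varepsilon)$. Regression functions accumulate at minimizers of the two terms that involve $-1$. For small $\varepsilon$ they therefore satisfy $g(0)>g(-1)>g(1)$, and $\Sigma(w)\subset(-\infty,0)$. For the design $(\varepsilon,\varepsilon,1-2\varepsilon)$ they satisfy $g(-1)>g(1)>g(0)$, and $\Sigma(w)\subset(0,\infty)$. This contradicts the independence of $w$. $\square$

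No regularity of $T$ was assumed. Comparing a distribution $\nu$ with the point mass $\delta_0$ shows that $T(\nu)-T(\delta_0)$ must minimize $\int\rho(y-c)\,d\nu(y)$. Within our class, criteria that are not expectations therefore track no statistics beyond those of M-estimation.

We return to the axioms of [22]. For $\alpha\in(0,1)$, CVaR deviation has the representation

$$\mathrm{CVaR}^\Delta_\alpha(Z)=\min_cE\big[(Z-c)_++(\alpha^{-1}-1)(c-Z)_+\big];$$

see [23].

**Theorem 3** (homogeneous and coherent measures). *Let $\mathcal D$ be a positively homogeneous convex deviation.*

(a) *$\mathcal D$ has no reversals if and only if, for some $p\in[1,\infty)$ and $a,b>0$, it has one of the forms*

$$\mathcal D(Z)=\min_c\Big(E\big[a(Z-c)_+^p+b(c-Z)_+^p\big]\Big)^{1/p},\tag{9}$$

$$\mathcal D(Z)=a\,\big(E|Z-Z'|^p\big)^{1/p}.\tag{10}$$

*It tracks a statistic if and only if it has the form* (9).

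(b) *If $\mathcal D$ is also coherent, it has no reversals if and only if*

$$\mathcal D(Z)=a\,\mathrm{CVaR}^\Delta_\alpha(Z)\quad\text{or}\quad\mathcal D(Z)=\tfrac a2\,E|Z-Z'|,\qquad 0<a\le1,\ \ 0<\alpha<1.$$

*It tracks a statistic if and only if it has the first of these forms.*

**Proof.** Sufficiency follows from Theorems 1 and 2. For necessity, note that positive homogeneity gives $\partial\mathcal D(tZ)=\partial\mathcal D(Z)$ for $t>0$.

If $\mathcal D$ is of M-type, the right derivative $\psi$ of $\rho$ is a universal score by Proposition 2. So is $\psi(t\,\cdot)$. Proposition 7(b) and right continuity give $\psi(ty)=\kappa(t)\psi(y)$. The function $\kappa$ is multiplicative and nondecreasing, so $\kappa(t)=t^{p-1}$ with $p\ge1$. If $\mathcal D$ is of pairwise type, uniqueness of the skew matrix on almost every four-point set gives the same relation for $\rho'$.

In either case $\rho$ is homogeneous of degree $p$. Since $\mathcal D$ is homogeneous of degree 1, it is a multiple of the $p$th root of $\mathcal M_\rho$ or $\mathcal P_\rho$. This proves (a).

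In both (9) and (10), $\mathcal D(1_A)$ is of order $P(A)^{1/p}$ as $P(A)\to0$. Coherence requires $\mathcal D(1_A)\le P(A)$, so $p=1$. Then (9) is $a\,\mathrm{CVaR}^\Delta_\alpha$ with $\alpha=a/(a+b)$, and (10) is a multiple of Gini's mean difference. The same indicators give the bound on the multiples. $\square$

**Example 2** (mixed CVaR). *Let $\mathcal D=\int\mathrm{CVaR}^\Delta_\alpha\,dw(\alpha)$ for a probability measure $w$ on $(0,1)$. Unless $w$ is a point mass or $dw=2\alpha\,d\alpha$, this deviation has a reversal in every interval of proportions. This applies to every proper finite mixture and, up to the sign convention, to the deviation used in superquantile regression [20], where $w$ is uniform on an interval.*

**Detail.** The measure is coherent and satisfies A5 by dominated convergence. For $P(A)=t$ we have $\mathcal D(-1_A)=\int\min\{t/\alpha,1\}\,dw(\alpha)-t$. The second derivative of this function is the measure $-t^{-1}dw(t)$, so $\mathcal D$ determines $w$. For $\frac12E|Z-Z'|$ the corresponding function is $t(1-t)$, which gives $dw=2\alpha\,d\alpha$. Theorem 3(b) and Theorem 1 now apply. $\square$

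**Example 3** (the role of continuity). *The deviation measure $\mathcal D(Z)=\sup Z-\inf Z+E|Z-Z'|$ satisfies A1–A4 and has no reversals, but it is not a function of any $\mathcal M_\rho$ or $\mathcal P_\rho$. Thus A5 cannot be omitted from Theorem 1.*

**Detail.** As a function of $c$, the range of $Y-cX$ does not involve $\lambda$. It has slope $\pm1$ outside its interval of minimizers. The other term has slope at most $2\lambda(1-\lambda)<1$ in absolute value. The regression slopes are therefore the minimizers of $E|Y_1-Y_0-c|$ over that interval, for every $\lambda$.

If $\mathcal D$ were a function of $\mathcal M_\rho$ or $\mathcal P_\rho$, restriction to a ray would show that function to be continuous. Then $\mathcal D$ would satisfy A5, whereas $\mathcal D(1_A)\to1$ as $P(A)\downarrow0$. $\square$

# 6 Conclusions

For convex, distribution-based deviations that are continuous under bounded convergence, there are three possibilities. A deviation of M-type gives regression functions determined by the conditional distributions alone. A deviation of pairwise type that is not of M-type gives a design-free comparison of any two groups, but the comparisons can run in a cycle. Every other deviation allows the sign of a two-group slope to be changed by the group proportions.

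This answers the selection question of [22], within that class, whenever the coefficients are meant to carry over from one design to another. If coherence is also required, the choice is CVaR deviation at a single level, with Gini's mean difference as the only alternative for two groups. Other measures remain appropriate when the goal is to minimize residual risk in one specified population. Their coefficients then belong to that population, and outside M-type so does the hypothesis examined by a lack-of-fit test.

We have not classified the measures that violate A5, and Example 3 shows that their list must be longer. Vector-valued responses, and bounds on the size of the design dependence for a given measure, also remain to be studied.

## References

[1] F. BELLINI, V. BIGNOZZI, On Elicitable Risk Measures, *Quantitative Finance* **15** (2015), 725–733.

[2] M. BIANCHI, N. HADJISAVVAS, S. SCHAIBLE, On Pseudomonotone Maps $T$ for which $-T$ is also Pseudomonotone, *Journal of Convex Analysis* **10** (2003), 149–168.

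[3] E. BRUNNER, F. KONIETSCHKE, A.C. BATHKE, M. PAULY, Ranks and Pseudo-ranks: Surprising Results of Certain Rank Tests in Unbalanced Designs, *International Statistical Review* **89** (2021), 349–366.

[4] S.H. CHEW, L.G. EPSTEIN, U. SEGAL, Mixture Symmetry and Quadratic Utility, *Econometrica* **59** (1991), 139–163.

[5] F.H. CLARKE, *Optimization and Nonsmooth Analysis*, Wiley, 1983.

[6] E. DEKEL, An Axiomatic Characterization of Preferences under Uncertainty: Weakening the Independence Axiom, *Journal of Economic Theory* **40** (1986), 304–318.

[7] T. DIMITRIADIS, T. FISSLER, J. ZIEGEL, Characterizing M-estimators, *Biometrika* **111** (2024), 339–346.

[8] P. EMBRECHTS, T. MAO, Q. WANG, R. WANG, Bayes Risk, Elicitability, and the Expected Shortfall, *Mathematical Finance* **31** (2021), 1190–1217.

[9] P.C. FISHBURN, Nontransitive Measurable Utility, *Journal of Mathematical Psychology* **26** (1982), 31–67.

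[10] T. GNEITING, Making and Evaluating Point Forecasts, *Journal of the American Statistical Association* **106** (2011), 746–762.

[11] B. GRECHUK, A. MALANDII, R.T. ROCKAFELLAR, S. URYASEV, The Risk Quadrangle in Optimization: An Overview with Recent Results and Extensions, arXiv:2603.27370, 2026.

[12] J.L. HODGES, E.L. LEHMANN, Estimates of Location Based on Rank Tests, *Annals of Mathematical Statistics* **34** (1963), 598–611.

[13] P.J. HUBER, Robust Estimation of a Location Parameter, *Annals of Mathematical Statistics* **35** (1964), 73–101.

[14] L.A. JAECKEL, Estimating Regression Coefficients by Minimizing the Dispersion of the Residuals, *Annals of Mathematical Statistics* **43** (1972), 1449–1458.

[15] R. KOENKER, G. BASSETT, Regression Quantiles, *Econometrica* **46** (1978), 33–50.

[16] T. LUMLEY, D.L. GILLEN, Characterising Transitive Two-Sample Tests, *Statistics and Probability Letters* **109** (2016), 118–123.

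[17] R.T. ROCKAFELLAR, *Convex Analysis*, Princeton University Press, 1970.

[18] R.T. ROCKAFELLAR, Second-Order Convex Analysis, *Journal of Nonlinear and Convex Analysis* **1** (2000), 1–16.

[19] R.T. ROCKAFELLAR, J.O. ROYSET, Measures of Residual Risk with Connections to Regression, Risk Tracking, Surrogate Models, and Ambiguity, *SIAM Journal on Optimization* **25** (2015), 1179–1208.

[20] R.T. ROCKAFELLAR, J.O. ROYSET, S.I. MIRANDA, Superquantile Regression with Applications to Buffered Reliability, Uncertainty Quantification, and Conditional Value-at-Risk, *European Journal of Operational Research* **234** (2014), 140–154.

[21] R.T. ROCKAFELLAR, S. URYASEV, The Fundamental Risk Quadrangle in Risk Management, Optimization and Statistical Estimation, *Surveys in Operations Research and Management Science* **18** (2013), 33–53.

[22] R.T. ROCKAFELLAR, S. URYASEV, M. ZABARANKIN, Deviation Measures in Generalized Linear Regression, Research Report 2002-9, Dept. of Industrial and Systems Engineering, University of Florida, 2002.

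[23] R.T. ROCKAFELLAR, S. URYASEV, M. ZABARANKIN, Risk Tuning with Generalized Linear Regression, *Mathematics of Operations Research* **33** (2008), 712–729.

[24] S. WEBER, Distribution-Invariant Risk Measures, Information, and Dynamic Consistency, *Mathematical Finance* **16** (2006), 419–441.

[25] J.F. ZIEGEL, Coherence and Elicitability, *Mathematical Finance* **26** (2016), 901–918.
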